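\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Rate of Strong Approximation of Empirical Copula Processes by a Single Gaussian Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the best almost sure rate at which the normalized empirical copula process can be approximated by a process that is Gaussian jointly in space and sample size. In every dimension it is $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$, provided that the gradient of the copula has a weighted H\"older exponent above $1/2$. The best constant is found up to an absolute factor. For every rougher copula with continuous partial derivatives, we find the best exponent in the approximation built on a Kiefer process.
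\end{abstract}

\section{Introduction}
This paper asks how closely the empirical copula process can be followed, for all sample sizes at once, by a single Gaussian process. We give matching upper and lower bounds, in any dimension $d\ge2$ and for dependent margins.

By the theorem of \citet{Sk}, a distribution function on $\R^d$ with continuous margins $F_1,\dots,F_d$ has the form $C(F_1,\dots,F_d)$ for a unique copula $C$. Ranks are unchanged when the $F_j$ are applied to the coordinates of a sample. We therefore work with independent vectors $U_i=(U_{1i},\dots,U_{di})$, $i\ge1$, with distribution function $C$. Let $G_n$ be the empirical distribution function of $U_1,\dots,U_n$, let $G_{jn}$ be its margins, and let $G_{jn}^-(y):=\inf\{z\in[0,1]:G_{jn}(z)\ge y\}$. The empirical copula \citep{D79} and the normalized empirical copula process are
\[
C_n(u):=G_n\big(G_{1n}^-(u_1),\dots,G_{dn}^-(u_d)\big),\qquad
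\A_n(u):=\sqrt n\,\{C_n(u)-C(u)\},\qquad u\in[0,1]^d.
\]
All errors below are measured on the scale of $\sqrt n\,\A_n$. We put
\[
b_n:=n^{1/4}(\log n)^{1/2}(\log\log n)^{1/4}.
\]

Weak convergence of $\A_n$ was studied by \citet{Ru}, \citet{FRW} and \citet{Se}, among others. The representation of \citet{St} writes $\sqrt n\,\A_n$ as a linear transform of $n(G_n-C)$, with a remainder that is $O(b_n)$ almost surely. \citet[Proposition 4.2]{Se} extended it to copulas whose second derivatives explode at the boundary. \citet[Theorem 2.1]{BZ} assumed that the second derivatives are continuous on the closed cube. Using \citet{CH}, they approximated $\sqrt n\,\A_n(u)$ by a Gaussian process $K^*(u,n)$, derived from a Kiefer process, with the uniform almost sure error
\begin{equation}\label{old}
O\big(n^{1/2-1/(4d)}(\log n)^{3/2}\big).
\end{equation}
If the Kiefer approximation of \citet{DMR} is inserted in Stute's representation, the error becomes $n^{1/3}$ times a power of $\log n$. This is the best bound for general $C$ and $d$ that we have found in the literature. For independent margins, \citet{DPY} obtained the error $O(b_n)$ in dimension two, and \citet{D09} proved a multivariate form of the limit law of \citet{Ki}. These two papers approximate by a sequence of Gaussian processes, one for each $n$.

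The size of Stute's remainder limits only the couplings that pass through that representation. The closest lower bounds valid for all couplings concern the univariate quantile process. \citet{D97,D98} discovered that no Kiefer process approximates it with an exponent below $1/4$, and \citet{D00} approximated it more closely by Kiefer processes evaluated at random arguments. Lemma \ref{expansion} below is a copula version of the latter idea.

We replace (\ref{old}) by $O(b_n)$, with an explicit constant and under a weaker smoothness assumption. We then prove that no Gaussian process indexed by $(u,n)$ achieves $o(b_n)$, whatever its mean, its covariance and the coupling. Finally, for every copula with continuous partial derivatives, we show that the best exponent in the approximation by $K^*$ is $\max\{1/4,(1-\alpha(C))/2\}$, where $\alpha(C)$ is a weighted H\"older exponent of $\nabla C$.

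Section \ref{gauss} introduces the Gaussian processes, and Section \ref{results} states the two theorems. Section \ref{appl} treats smoothed empirical copulas and laws of the iterated logarithm. The proofs are collected in Section \ref{proofs}.

\section{Main results}
\subsection{Gaussian Processes}\label{gauss}
Throughout the paper we assume Condition 2.1 of \citet{Se}, which is needed for the usual weak limit of $\A_n$ to exist and have continuous paths.
\begin{enumerate}
\item[(S)] For each $j$, the derivative $\dot C_j:=\partial C/\partial u_j$ exists and is continuous on the set $\{u\in[0,1]^d:0<u_j<1\}$.
\end{enumerate}
Set $\dot C_j(u):=0$ if $u_j\in\{0,1\}$, and $\nabla C:=(\dot C_1,\dots,\dot C_d)$. Then $0\le\dot C_j\le1$. Every function on $[0,1]^d$ is extended to $\R^d$ by composition with the nearest point projection onto the cube. The Euclidean norm is written $|\cdot|$.

A \emph{Kiefer process} is a continuous centered Gaussian process $K$ on $[0,1]^d\times[0,\infty)$ with
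\[
\E K(u,t)K(v,t')=(t\wedge t')\{C(u\wedge v)-C(u)C(v)\}.
\]
After enlarging the probability space, we may write $K(u,t)=W(u,t)-C(u)W(\mathbf 1,t)$, where $W$ is a Wiener process with covariance $(t\wedge t')C(u\wedge v)$. Let $K_j(u_j,t)$ be the value of $K(\cdot,t)$ at $(1,\dots,1,u_j,1,\dots,1)$, and put
\[
\KK(u,t):=\big(K_1(u_1,t),\dots,K_d(u_d,t)\big),\qquad
K^*(u,t):=K(u,t)-\nabla C(u)\cdot\KK(u,t).
\]
A \emph{coupling} is a probability space carrying both the sample and a Kiefer process $K$. Its error is
\[
D_n(K):=\sup_{u\in[0,1]^d}\big|\sqrt n\,\A_n(u)-K^*(u,n)\big|.
\]

Let $\Sigma(u)$ be the covariance matrix of $\KK(u,1)$, that is, of $(\ind\{U_{j1}\le u_j\})_{j\le d}$. Define
\[
E(u):=\{\Sigma(u)^{1/2}z:|z|\le1\},\qquad \sigma_j(u):=\{\dot C_j(u)(1-\dot C_j(u))\}^{1/2}.
\]
Our constant and our modulus of smoothness are
\begin{align}
\Lambda(C)&:=2^{1/4}\sup_{u\in[0,1]^d}\ \sup_{x\in E(u)}\ \sum_{j=1}^d\sigma_j(u)|x_j|^{1/2},\label{Lambda}\\
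\omega(h)&:=\sup_{u\in[0,1]^d}\ \sup_{x\in hE(u)}\big|\Sigma(u)^{1/2}\{\nabla C(u+x)-\nabla C(u)\}\big|.\label{omega}
\end{align}
The function $\omega$ is bounded and nondecreasing. We set
\[
\alpha(C):=\sup\{\alpha\in[0,1]:\omega(h)=O(h^\alpha)\text{ as }h\downarrow0\}.
\]

Two observations will be useful. First, the largest value of $|x_j|$ on $E(u)$ is $\tau_j:=\{u_j(1-u_j)\}^{1/2}$. Hence the sum in (\ref{Lambda}), with $x=\Sigma(u)^{1/2}z$, is continuous in $(u,z)$, and the supremum may be restricted to $u\in(0,1)^d$ and $|z|<1$.

Second, $\Sigma(w)$ is invertible for $w\in(0,1)^d$. Indeed, suppose that $\sum_i a_i\ind\{U_{i1}\le w_i\}$ is almost surely constant. Multiply this identity by $\ind\{U_{j1}\le y\}$ and take expectations. By (S), all the terms are differentiable at $y=w_j$ except possibly $a_j\min(y,w_j)$, so $a_j=0$. Since $\Sigma$ is continuous, it follows that
\begin{equation}\label{holder}
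\nabla C\text{ is H\"older of every order }\alpha<\alpha(C)\text{ near each }w\in(0,1)^d.
\end{equation}

\subsection{Strong approximation results}\label{results}
\begin{theorem}\label{T1}
Assume {\rm(S)} and $\alpha(C)>1/2$.
\begin{enumerate}
\item[\rm(i)] There is a coupling for which, almost surely,
\[
\limsup_{n\to\infty}b_n^{-1}\sup_{u\in[0,1]^d}\big|\sqrt n\,\A_n(u)-K^*(u,n)\big|=\Lambda(C).
\]
\item[\rm(ii)] Let $\{\Gamma(u,n):u\in[0,1]^d,\ n\ge1\}$ be any jointly Gaussian family, with arbitrary mean and covariance, defined on the same probability space as the sample. Then it is impossible that, almost surely,
\[
\limsup_{n\to\infty}b_n^{-1}\sup_{u\in[0,1]^d}\big|\sqrt n\,\A_n(u)-\Gamma(u,n)\big|\le\frac{\Lambda(C)}{22}.
\]
\end{enumerate}
\end{theorem}

The second theorem needs no smoothness beyond (S). It shows that the threshold $1/2$ in Theorem \ref{T1}(i) cannot be lowered.

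\begin{theorem}\label{T2}
Assume {\rm(S)}. Then
\begin{equation}\label{exponent}
\inf\{\gamma:D_n(K)=O(n^\gamma)\text{ a.s. for some coupling}\}=\max\Big\{\frac14,\frac{1-\alpha(C)}2\Big\}.
\end{equation}
More precisely, the following statements hold.
\begin{enumerate}
\item[\rm(i)] Let $\ell_n:=c_d(n^{-1}\log n)^{1/2}$, for a suitable constant $c_d$. There is a coupling for which, almost surely,
\[
D_n(K)\le\{\Lambda(C)+o(1)\}b_n+n\ell_n\,\omega(\ell_n).
\]
\item[\rm(ii)] Let $0<\alpha<1/2$. If $\liminf_n\PP(D_n(K)\le An^{(1-\alpha)/2})>0$ for some coupling and some $A<\infty$, then $\omega(h)=O(h^\alpha)$.
\item[\rm(iii)] For every coupling, $\limsup_n D_n(K)/b_n\ge\Lambda(C)/7$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
The lower bounds are never void, since
\[
2^{-5/4}\le\Lambda(C)\le2^{-5/4}d.
\]
The right inequality follows from $\sigma_j,\tau_j\le1/2$. For the left one, $\dot C_1(1/2,y,\dots,y)$ moves continuously from $0$ to $1$ with $y$, so $\sigma_1=\tau_1=1/2$ at some point. For the bivariate independence copula, $\Lambda(C)=2^{-1/2}$.
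\end{remark}

\begin{remark}\label{segers}\rm
Condition 4.1 of \citet{Se} requires that each second derivative $\ddot C_{ij}$ be continuous where $0<u_i,u_j<1$, and that
\begin{equation}\label{Seg}
|\ddot C_{ij}(u)|\le M\min(\tau_i^{-2},\tau_j^{-2}).
\end{equation}
It follows from the assumption of \citet{BZ}. It also holds for the nondegenerate bivariate Gaussian copulas and for many extreme value copulas \citep[Section 5]{Se}. Together with (S), it implies
\begin{equation}\label{weighted}
\tau_j|\dot C_j(u+x)-\dot C_j(u)|\le ch\qquad\text{whenever }|x_i|\le h\tau_i\text{ for all }i.
\end{equation}
This is trivial if $\tau_j\le2h$. Otherwise, move one coordinate $i$ at a time, and let $l\in\{i,j\}$ have the larger $\tau_l$. The moving point $v$ satisfies $v_l(1-v_l)\ge\tau_l^2/2$, so $|\ddot C_{ij}(v)|\le2M/(\tau_i\tau_j)$, which gives (\ref{weighted}). As $|\Sigma(u)^{1/2}y|\le\sum_j\tau_j|y_j|$, we get $\alpha(C)=1$, and Theorem \ref{T1} applies.
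\end{remark}

\begin{remark}\rm
The same distinction between $\tau_j\le 2h$ and $\tau_j>2h$ gives $\alpha(C)\ge\alpha$ when each $\dot C_j$ is H\"older of order $\alpha$ on the set in (S). Consider
\[
C(u)=\{u_1u_2+\phi(u_1)u_2(1-u_2)\}\prod_{j\ge3}u_j,
\]
where $\phi$ is continuously differentiable, has compact support in $(0,1)$, and $|\phi'|\le1$. In view of (\ref{holder}), $\alpha(C)$ is the supremum of the H\"older exponents of $\phi'$ in $[0,1]$. Thus every value in $[1/4,1/2]$ occurs in (\ref{exponent}).
\end{remark}

\begin{remark}\rm
The bound $b_n$ comes from comparing two sample sizes. A narrow window of normalized ranks may select disjoint sets of observations at times $4n$ and $5n$. A local increment of $\sqrt{5n}\,\A_{5n}-\sqrt{4n}\,\A_{4n}$ then has variance proportional to $5n+4n$, against $5n-4n$ for $K^*$. Joint Gaussianity in $n$ is thus used in Theorem \ref{T1}(ii), which makes no claim about processes that are Gaussian only for each fixed $n$. We do not determine the exact best constant over all couplings. A power of $\log n$ also separates (i) from (ii) in Theorem \ref{T2}.
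\end{remark}

\section{Applications}\label{appl}
\subsection{Smoothed empirical copula processes}
Let $k$ be a probability density on $[-1,1]^d$ with mean zero, and let $0<a_n\le1$. In the spirit of \citet{OGV}, we shrink the bandwidth near the boundary and put
\[
\widehat C_n(u):=\int C_n\big(u+x(u,v)\big)k(v)\,dv,\qquad x_j(u,v):=a_nu_j(1-u_j)v_j.
\]
\begin{corollary}\label{C1}
Assume {\rm(S)}, the condition of Remark \ref{segers}, and $na_n^2=o(\log\log n)$. Then $n\sup_u|\widehat C_n(u)-C_n(u)|=o(b_n)$ almost surely. Hence both parts of Theorem \ref{T1} hold, with the same constants, for $\sqrt n(\widehat C_n-C)$ in place of $\A_n$.
\end{corollary}

\subsection{Laws of the iterated logarithm}
The first statement below is Corollary 3.4 of \citet{BZ} under (S) alone. The second gives the exact constant in Stute's representation; compare \citet{Ki} and \citet{D09}.
\begin{corollary}\label{C2}
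Under {\rm(S)}, almost surely,
\[
\limsup_{n\to\infty}\frac{\sup_u|\A_n(u)|}{(2\log\log n)^{1/2}}=\sup_u\{\Var K^*(u,1)\}^{1/2}.
\]
If moreover $\alpha(C)>1/2$, then, almost surely,
\[
\limsup_{n\to\infty}\frac n{b_n}\sup_u\Big|C_n(u)-G_n(u)+\sum_{j=1}^d\dot C_j(u)\{G_{jn}(u_j)-u_j\}\Big|=\Lambda(C).
\]
\end{corollary}

\section{Proofs}\label{proofs}
The letter $c$ denotes positive constants that do not depend on the sample size, and $e_j$ is the $j$th basis vector. We write
\[
h_n:=(2n^{-1}\log\log n)^{1/2},\qquad\text{so that}\qquad(nh_n\log n)^{1/2}=2^{1/4}b_n.
\]
Put $X_n:=\sqrt n\,\A_n$. Given a Kiefer process $K$, put
\[
L_u(v,t):=K(v,t)-\nabla C(u)\cdot\KK(v,t),\qquad \delta_n(u):=-\KK(u,n)/n,\qquad p_n(u):=u+\delta_n(u).
\]
Thus $K^*(u,t)=L_u(u,t)$. By (S), $\dot C_j$ is uniformly continuous on $\{u\in\R^d:\eps\le u_j\le1-\eps\}$. Also,
\begin{equation}\label{ftc}
C(u+x)-C(u)=\int_0^1x\cdot\nabla C(u+tx)\,dt\qquad(u,x\in\R^d),
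\end{equation}
because $C$ is Lipschitz and the chain rule applies at all but finitely many $t$.

We use three known facts. For Fact 1, see respectively \citet[Chapter 3]{LT}, \citet{An} and \citet[Theorem 2.2]{Pis}.

\medskip\noindent{\bf Fact 1.}
(a) Let $\zeta$ be a separable, almost surely bounded, centered Gaussian process with variances at most $\tau^2$. Then $\E\sup|\zeta|<\infty$ and $\PP(\sup|\zeta|>\E\sup|\zeta|+\tau y)\le e^{-y^2/2}$ for $y\ge0$.

(b) For a centered Gaussian vector $Z$ and a fixed vector $m$, $\PP(|Z+m|_\infty<y)\le\PP(|Z|_\infty<y)$.

(c) (Maurey--Pisier) Let $g,g'$ be independent standard Gaussian vectors, and let $F$ be a Lipschitz map between Euclidean spaces, with derivative $F'$. Then
\[
\E|F(g)-\E F(g)|_\infty\le\frac\pi2\,\E|F'(g)g'|_\infty.
\]

\noindent{\bf Fact 2} \citep{KL}. Almost surely, the sequence $K(\cdot,n)/(nh_n)$ is relatively compact in the uniform norm, and its cluster set is the unit ball of the reproducing kernel Hilbert space of $K(\cdot,1)$. In particular, $\delta_n(u)/h_n$ has cluster set $E(u)$, and
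\begin{equation}\label{lil}
\sup_u\operatorname{dist}\big(\delta_n(u)/h_n,E(u)\big)\to0.
\end{equation}

\noindent{\bf Fact 3} \citep[Theorem 4.1]{Pin}. If $\chi_i$ are independent centered vectors in a Hilbert space with $|\chi_i|\le M$, and $p\ge2$, then
\[
\Big\|\,\big|\textstyle\sum_i\chi_i\big|\,\Big\|_p\le c_p\Big\{\big(\textstyle\sum_i\E|\chi_i|^2\big)^{1/2}+M\Big\},
\]
where $c_p$ depends only on $p$.

\subsection*{Auxiliary lemmas}
For an interval $I$ of length $h$, let $\mathcal Z(j,I,N)$ be the family of variables
\[
\zeta=F(v+re_j)-F(v)-\lambda\{F(v'+re_j)-F(v')\},\qquad F=K(\cdot,t)-K(\cdot,t'),
\]
where $0\le t'\le t\le N$, $0\le\lambda\le1$, $v_j=v_j'\in I$ and $v_j+r\in I$. Conditioning on the $j$th coordinate gives
\begin{equation}\label{var}
\Var\zeta\le(t-t')\int\{\dot C_j(v)-2\lambda\dot C_j(v\wedge v')+\lambda^2\dot C_j(v')\}\,dy\le Nh.
\end{equation}
In the integral, the $j$th coordinate of each argument is $y$, which runs over the interval with endpoints $v_j$ and $v_j+r$. The first inequality becomes an equality when $W$ replaces $K$. Moreover,
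\begin{equation}\label{slab}
\E\sup\{|\zeta|:\zeta\in\mathcal Z(j,I,N)\}\le c(Nh)^{1/2}.
\end{equation}
Indeed, the restriction of $dC\otimes dt$ to $\{u_j\in I,\ t\le N\}$ has mass at most $Nh$. Grids of its marginal quantiles give an $\eps(Nh)^{1/2}$-net of the orthants, in $L^2$ of this measure, with at most $(c/\eps)^{2d+2}$ elements. Dudley's entropy bound \citep[Chapter 11]{LT} gives (\ref{slab}) for $W$. The term $C(u)W(\mathbf 1,t)$ adds at most $c\min(h,1)N^{1/2}$.

\begin{lemma}\label{osc}
Let $K$ be any Kiefer process, and fix $A,\eps>0$.
\begin{enumerate}
\item[\rm(a)] For each integer $N\ge2$, with probability at least $1-N^{-2}$,
\[
|K(u,t)-K(v,t)|\le c\{(1+N|u-v|)\log N\}^{1/2}\qquad\text{for all }u,v\text{ and all }t\le N.
\]
\item[\rm(b)] Almost surely, uniformly for $u_j\in[\eps,1-\eps]$, $|v-u|\le Ah_n$, $|r|\le Ah_n$ and $0\le t'\le t\le5n$,
\[
\Big|\big[L_u(v+re_j,\cdot)-L_u(v,\cdot)\big]_{t'}^{t}\Big|\le\sigma_j(u)\{(t-t')|r|\log n\}^{1/2}+o(b_n).
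\]
\item[\rm(c)] Let $w\in(0,1)^d$ and $\eps_n\to0$. Almost surely, uniformly for $v,v'$ within $\eps_n$ of $w$ with $v_j=v'_j$, for $|r|\le Ah_n$ and for $t\le5n$,
\[
K(v+re_j,t)-K(v,t)=K(v'+re_j,t)-K(v',t)+o(b_n).
\]
\end{enumerate}
\end{lemma}

\noindent{\it Proof.} For each $h=2^l/N\le2$, $l\ge0$, take $O(1/h)$ intervals of length $2h$ such that each subinterval of $[0,1]$ of length at most $h$ lies in one of them. Apply (\ref{var}), (\ref{slab}) and Fact 1(a) with $y=c(\log N)^{1/2}$. Changing one coordinate at a time gives (a).

Next we claim that, almost surely,
\begin{equation}\label{sharp}
|\zeta|\le(\Var\zeta\cdot\log n)^{1/2}+o(b_n),
\end{equation}
uniformly over all the families $\mathcal Z(j,I,5n)$ with $|I|\le Ah_n$. After doubling $A$, it suffices to consider $n=2^k$. Use $O(1/h_n)$ covering intervals as above, and fix $\theta>0$. For each interval and each positive integer $l\le c/\theta$, apply Fact 1(a), with $y^2=(1+\theta)\log n$, to the variables whose standard deviation is at most $l\theta(nh_n)^{1/2}$. Outside an event of probability $O(n^{-\theta/2})$, every $\zeta$ satisfies
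\[
|\zeta|\le c(nh_n)^{1/2}+\{(\Var\zeta)^{1/2}+\theta(nh_n)^{1/2}\}\{(1+\theta)\log n\}^{1/2}.
\]
These probabilities are summable in $k$. Letting $\theta\downarrow0$ proves (\ref{sharp}).

For (b), take $\lambda=\dot C_j(u)$ and $v'_i=1$ for $i\ne j$. The integrand in (\ref{var}) is then $\sigma_j(u)^2+o(1)$, uniformly. For (c), take $\lambda=1$. The integrand is then $o(1)$. \hfill$\Box$

\medskip
We shall often use the following consequence of (a). Almost surely, for $t\le5n$, the spatial increments of $K$, $\KK$ and $L_u$ are uniformly $O(b_n)$ over distances $O(h_n)$, and uniformly $o(b_n)$ over distances $o(h_n)$.

The next lemma is a tool, and any exponent below $1/4$ would serve. Its proof applies the martingale embedding of \citet{EMZ}, based on the stochastic localization of \citet{El}, to the usual dyadic decomposition of orthants.

\begin{lemma}\label{coupling}
There is a coupling for which $\sup_u|n\{G_n(u)-C(u)\}-K(u,n)|=O(n^{1/8})$ almost surely.
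\end{lemma}

\noindent{\it Proof.} We first treat a block of $N=2^k$ observations, $k\ge1$. Consider all products $R$ of $d+1$ dyadic subintervals of $(0,1]$ of lengths at least $1/N$, and put $\xi_i:=(\ind\{(U_i,i/N)\in R\})_R$. Then $|\xi_i|=\beta:=(k+1)^{(d+1)/2}$. Each $\xi_i$ takes at most $N^d$ values, at mutual distances at least $1$.

\smallskip\noindent{\it Step 1: embedding.} Let $Y_i(t)=t\xi_i+B_i(t)$, where the $B_i$ are standard Brownian motions, independent of each other and of the sample. Let $\mu_i(t)$ and $\Theta_i(t)$ be the conditional mean and covariance of $\xi_i$ given $Y_i$ on $[0,t]$. The innovations $\bar B_i=Y_i-\int_0^\cdot\mu_i\,dt$ are independent Brownian motions in the filtration of the $Y_i$. The formulas of Bayes and It\^o give the filtering equation $d\mu_i=\Theta_i\,d\bar B_i$. For fixed $t$, the $\Theta_i(t)$ are independent and $\tr\Theta_i\le\beta^2$.

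The possible value of $\xi_i$ nearest to $Y_i(t)/t$ differs from $\xi_i$ with probability at most $N^de^{-t/8}$. Since the conditional mean minimizes the mean square error,
\begin{equation}\label{tail}
\E\tr\Theta_i(t)=\E|\xi_i-\mu_i(t)|^2\le4\beta^2N^de^{-t/8}.
\end{equation}
Put $A_t=\sum_i\Theta_i(t)^2$ and $M_t=\E A_t$. On an enlarged space there is a standard Brownian motion $B$ such that
\[
S:=\sum_i(\xi_i-\E\xi_i)=\sum_i\int_0^\infty\Theta_i\,d\bar B_i=\int_0^\infty A_t^{1/2}\,dB_t.
\]
The vector $Z:=\int_0^\infty M_t^{1/2}dB_t$ is Gaussian, with the covariance of $S$. For a unit vector $a$ and $p\ge2$, the inequalities of Burkholder--Davis--Gundy and Minkowski give
\begin{equation}\label{bdg}
\|a\cdot(S-Z)\|_p^2\le c_p\int_0^\infty f(t)^2dt,\qquad f(t):=\big\|\,|(A_t^{1/2}-M_t^{1/2})a|\,\big\|_p.
\end{equation}

\noindent{\it Step 2: estimation of $f$.} Fix $t$, and let $P=(A_t+\mathrm{Id})^{1/2}$ and $Q=(M_t+\mathrm{Id})^{1/2}$. These differ from $A_t^{1/2}$ and $M_t^{1/2}$ by at most $1$ in operator norm. Differentiating $e^{-rP}(P-Q)e^{-rQ}$ in $r$ shows that
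\[
P-Q=\int_0^\infty e^{-rP}(A_t-M_t)e^{-rQ}\,dr.
\]
For a nonrandom vector $v$ we have $\sum_i\E|\Theta_i^2v|^2\le\beta^4|M_t^{1/2}v|^2$. So Fact 3 gives
\[
\big\|\,|(A_t-M_t)v|\,\big\|_p\le c_p\beta^4|Qv|.
\]
Now $Q$ is nonrandom and $\|e^{-rP}\|\le1$. Furthermore, $\|Qe^{-rQ}\|$ is at most $\min(\|Q\|,1/r)$ for $r\le1$, and at most $e^{-r}$ for $r\ge1$. As $\|Q\|^2\le1+N\beta^4$, we obtain
\[
f(t)\le2+c_p\beta^4\int_0^\infty\|Qe^{-rQ}\|\,dr\le c_{p,d}\,\beta^4\log N.
\]
On the other hand, $\tr A_t\le N\beta^4$ and (\ref{tail}) give
\[
f(t)^2\le4\|\tr A_t\|_{p/2}\le4N\beta^4(4N^de^{-t/8})^{2/p}.
\]
Use the first bound for $t$ up to a large multiple of $\log N$, and the second beyond. Then (\ref{bdg}) yields, for every vector $a$,
\begin{equation}\label{moment}
\|a\cdot(S-Z)\|_p\le c_{p,d}\,\beta^4(\log N)^{3/2}|a|.
\end{equation}

\noindent{\it Step 3: orthants.} By comparison of covariances, $Z$ has the law of the vector of rectangular increments of $K(\cdot,N\,\cdot)$ over the boxes $R$. Using a conditional distribution, we construct $K$ on $[0,1]^d\times[0,N]$ with these increments. If $m\le N$ and the $Nu_j$ are integers, then $(0,u]\times(0,m/N]$ is a disjoint union of at most $\beta^2$ boxes $R$. Hence
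\[
m\{G_m(u)-C(u)\}-K(u,m)=a\cdot(S-Z)\qquad\text{for some $a$ with }|a|\le\beta.
\]
By (\ref{moment}) with $p$ large, all these $O(N^{d+1})$ differences are at most $N^{1/8}$ in absolute value, outside an event of probability $O(1/N)$.

Outside another such event, each slab $\{(l-1)/N<u_j\le l/N\}$ contains $O(\log N)$ observations, and Lemma \ref{osc}(a) holds. This extends the bound $O(N^{1/8})$ to all $u$. Finally, concatenate independent blocks of lengths $2,4,8,\dots$, apply the Borel--Cantelli lemma, and sum the errors of the blocks. \hfill$\Box$

\medskip
From now on $K$ is the process of Lemma \ref{coupling}. It can be added to any space that carries the sample, by drawing it from its conditional law given the sample. A competing Kiefer process will be written $\widetilde K$, with associated processes $\widetilde\KK$, $\widetilde L_u$ and $\widetilde K^*$.

\begin{lemma}\label{expansion}
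Let $T_n(u):=n\{C(p_n(u))-C(u)-\nabla C(u)\cdot\delta_n(u)\}$. Almost surely, uniformly in $u$,
\begin{equation}\label{exp}
X_n(u)=L_u(p_n(u),n)+T_n(u)+o(b_n),\qquad |T_n(u)|\le n\ell_n\omega(\ell_n)+o(b_n).
\end{equation}
\end{lemma}

\noindent{\it Proof.} Write $p=p_n(u)$ and $q=(G_{jn}^-(u_j))_{j\le d}$, and omit the time argument $n$. Since $|G_{jn}(q_j)-u_j|\le1/n$, Lemma \ref{coupling} gives $n(q-u)=-\KK(q)+O(n^{1/8})$. So $|q-u|=O(h_n)$ by (\ref{lil}), and
\[
n(q-p)=\KK(u)-\KK(q)+O(n^{1/8})=O(b_n).
\]
In particular $|q-p|=o(h_n)$. Therefore
\begin{equation}\label{qp}
n(q-p)=\KK(u)-\KK(p)+o(b_n),\qquad X_n(u)=K(p)+n\{C(q)-C(u)\}+o(b_n).
\end{equation}
Apply (\ref{ftc}) to $C(q)-C(p)$. If $u_j\in[\eps,1-\eps]$, then $\dot C_j=\dot C_j(u)+o(1)$ on the segment from $p$ to $q$. Otherwise (\ref{lil}) gives
\begin{equation}\label{edge}
|p_j-u_j|\le(\eps^{1/2}+o(1))h_n,
\end{equation}
and hence $n|q_j-p_j|\le(c\eps^{1/4}+o(1))b_n$ by (\ref{qp}) and Lemma \ref{osc}(a). As $\eps$ is arbitrary,
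\[
n\{C(q)-C(p)\}=\nabla C(u)\cdot\{\KK(u)-\KK(p)\}+o(b_n).
\]
Adding $n\{C(p)-C(u)\}=T_n(u)-\nabla C(u)\cdot\KK(u)$ proves the first assertion.

For the second, let $u'$ run over the grid of mesh $1/n$. By Gaussian tail bounds and the Borel--Cantelli lemma, eventually $\delta_n(u')\in\ell_nE(u')$ for all $u'$, if $c_d$ is large. Let $u'$ be the grid point nearest to $u$. Then
\[
\|\Sigma(u)^{1/2}-\Sigma(u')^{1/2}\|\le\|\Sigma(u)-\Sigma(u')\|^{1/2}\le cn^{-1/2}.
\]
With Lemma \ref{osc}(a), this places $\delta_n(u)$ within $O(n^{-1}(\log n)^{1/2})$ of $\ell_nE(u)$. The function $x\mapsto C(u+x)-C(u)-\nabla C(u)\cdot x$ is Lipschitz, uniformly in $u$. By (\ref{ftc}) and (\ref{omega}), its absolute value is at most $\ell_n\omega(\ell_n)$ on $\ell_nE(u)$. \hfill$\Box$

\medskip
The lower bounds of order $b_n$ are local. Fix $w\in(0,1)^d$, $x\in\R^d$ and $0<\eta<1/2$, and put
\begin{gather*}
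s:=xh_n,\qquad\Delta f(u):=f(u+s)-f(u),\qquad L:=L_w,\qquad\kappa:=2^{1/4}\sum_j\sigma_j(w)|x_j|^{1/2},\\
V_n:=\{u\in w+(2|x|+1)h_n\mathbb Z^d:|u-w|_\infty\le n^{-\eta}\}.
\end{gather*}
In an increment over a distance $O(h_n)$, we may replace $L_u$ by $L$ at a cost $o(b_n)$ when $u\to w$. So Lemma \ref{osc} gives the following almost sure bounds, valid for any Kiefer process:
\begin{gather}
\max_{u\in V_n}|\Delta L(u,5n)-\Delta L(u,4n)|\le(\kappa+o(1))b_n,\label{up}\\
\sup_{|u-w|\le cn^{-\eta},\ t\le5n}|\KK(u,t)-\KK(w,t)|=O\big(n^{(1-\eta)/2}(\log n)^{1/2}\big)=o(nh_n).\label{freeze}
\end{gather}

\begin{lemma}\label{large}
Let $H_{1,n}(u):=\Delta L(u,n)$ and $H_{3,n}(u):=\Delta L(u,5n)-\Delta L(u+s,4n)$. Let $\mathcal M_n$ be nonrandom sets of at most $n^c$ real functions on $V_n$. For $\rho\in\{1,3\}$, almost surely,
\[
\liminf_{n\to\infty}b_n^{-1}\min_{m\in\mathcal M_n}\max_{u\in V_n}|H_{\rho,n}(u)+m(u)|\ge\rho\kappa(1-2\eta)^{1/2}.
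\]
\end{lemma}

\noindent{\it Proof.} Let $W_j$ be the margins of $W$, and put
\[
B_j(y,t):=W(w+(y-w_j)e_j,t)-\dot C_j(w)W_j(y,t).
\]
Change one coordinate at a time and use Lemma \ref{osc}(c). Since $h_nW(\mathbf 1,t)=o(b_n)$ for $t\le5n$, we get
\[
\Delta L(v,t)=\sum_j\{B_j(v_j+s_j,t)-B_j(v_j,t)\}+o(b_n),
\]
uniformly for $|v-w|\le cn^{-\eta}$. Hence $H_{\rho,n}(u)=\sum_jZ_j(u_j)+o(b_n)$ on $V_n$, where $Z_j$ is formed from $B_j$ as $H_{\rho,n}$ is formed from $L$.

The set $V_n$ is a product of $d$ grids, each with $M=n^{1/2-\eta+o(1)}$ points. For fixed $j$, the variables $Z_j(y)$ at the points of the $j$th grid are independent, because they involve $W$ on disjoint slabs. By the equality case of (\ref{var}), their variances are $\rho^2n|s_j|\{\sigma_j(w)^2+o(1)\}$. For $\rho=3$ this uses that the two increments in $Z_j(y)$ also involve disjoint slabs, and that $5n+4n=9n$.

Let $0<\theta<1$. If $\sigma_j(w)x_j\ne0$, then
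\[
\PP\Big(\max_yZ_j(y)<\theta\rho\sigma_j(w)\{(1-2\eta)n|s_j|\log n\}^{1/2}\Big)\le\big(1-n^{-\theta^2(1/2-\eta)+o(1)}\big)^M.
\]
This is at most $\exp(-n^{\nu})$ for some $\nu>0$ and all large $n$. If $\sigma_j(w)x_j=0$, the probability is at most $2^{-M}$, and the same bound holds. Since $V_n$ is a product, the maxima over the $d$ grids add. Thus
\[
\PP\Big(\max_{u\in V_n}\Big|\sum_jZ_j(u_j)+m(u)\Big|<\theta\rho\kappa(1-2\eta)^{1/2}b_n\Big)\le d\exp(-n^\nu)
\]
for $m=0$, and then for every nonrandom $m$ by Fact 1(b). Sum over $m\in\mathcal M_n$ and over $n$, and let $\theta\uparrow1$. \hfill$\Box$

\medskip
We now compare two sample sizes. Define
\begin{align*}
J_n(u)&:=\Delta X_{5n}(u)-\Delta X_{4n}(u),\\
\Psi(u,z)&:=C(u+s+z)-C(u+s)-C(u+z)+C(u),\\
m_n(u)&:=5n\Psi(u,\delta_{5n}(w))-4n\Psi(u,\delta_{4n}(w)).
\end{align*}

\begin{lemma}\label{twotimes}
Suppose that $\alpha(C)\ge1/2$. Almost surely, uniformly on $V_n$,
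\begin{equation}\label{J}
J_n(u)=\big[L(p_t(u+s),t)-L(p_t(u),t)\big]_{t=4n}^{t=5n}+m_n(u)+o(b_n),
\end{equation}
and $m_n=o(b_n)$ if $\alpha(C)>1/2$. If $\sqrt{20}\,x$ is interior to $E(w)$, then almost surely there is a subsequence of the powers of $2$ along which, uniformly on $V_n$,
\begin{equation}\label{J3}
J_n=H_{3,n}+m_n+o(b_n).
\end{equation}
\end{lemma}

\noindent{\it Proof.} Let $t\in\{4n,5n\}$ and $|u-w|\le cn^{-\eta}$. Expansion (\ref{exp}) reads
\begin{equation}\label{exp2}
X_t(u)=K(p_t(u),t)-\nabla C(u)\cdot\{\KK(p_t(u),t)-\KK(u,t)\}+t\{C(p_t(u))-C(u)\}+o(b_n).
\end{equation}
The increment of $\KK$ is $O(b_n)$, so $\nabla C(u)$ may be replaced by $\nabla C(w)$. With $\Phi(u,z):=C(u+z)-C(u)-\nabla C(w)\cdot z$, this gives
\[
X_t(u)=L(p_t(u),t)+t\Phi(u,\delta_t(u))+o(b_n).
\]
In the range considered, the gradient of $\Phi$ in $z$ is $o(1)$, while $t|\Delta\delta_t(u)|=O(b_n)$. Hence
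\[
t\Phi(u+s,\delta_t(u+s))-t\Phi(u,\delta_t(u))=t\Psi(u,\delta_t(u))+o(b_n).
\]
By (\ref{holder}), the gradient of $\Psi$ in $z$ is $O(h_n^\alpha)$ for every $\alpha<\alpha(C)$. Choose $\alpha>1/2-\eta$. Then
\begin{equation}\label{small}
h_n^\alpha\,n^{(1-\eta)/2}(\log n)^{1/2}=o(b_n),
\end{equation}
so (\ref{freeze}) allows us to replace $\delta_t(u)$ by $\delta_t(w)$ in $\Psi$. This proves (\ref{J}). Since $\Psi(u,0)=0$, we also have $m_n=O(nh_n^{1+\alpha})$, which is $o(b_n)$ if $\alpha>1/2$.

By (\ref{J}) and (\ref{freeze}), relation (\ref{J3}) holds along any subsequence on which $\delta_{4n}(w)/h_n\to x$ and $\delta_{5n}(w)/h_n\to0$. To find one, let $B(t)=\Sigma(w)^{-1/2}\KK(w,t)$, a standard Brownian motion, and let $z=\Sigma(w)^{-1/2}x$, so that $20|z|^2<1$. Fix an integer $l\ge3$. For $n=2^{lk}$, $k\ge1$, the vectors
\[
(nh_n)^{-1}\big(B(4n)-B(5\cdot2^{-l}n),\ B(5n)-B(4n)\big)
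\]
are independent. They fall in a given neighborhood of $(-4z,4z)$ with probability at least $k^{-\gamma+o(1)}$, where $\gamma=16|z|^2\{(4-5\cdot2^{-l})^{-1}+1\}$. For large $l$ we have $\gamma<1$, so this happens infinitely often. By the law of the iterated logarithm, $\limsup|B(5\cdot2^{-l}n)|/(nh_n)\le(5\cdot2^{-l})^{1/2}$. Letting $l\to\infty$ and shrinking the neighborhood gives the subsequence. \hfill$\Box$

\subsection*{Proof of Theorem \ref{T1}.}
{\it Part (i).} By Lemma \ref{expansion},
\begin{equation}\label{err}
X_n(u)-K^*(u,n)=L_u(p_n(u),n)-L_u(u,n)+T_n(u)+o(b_n).
\end{equation}
Pass from $u$ to $p_n(u)$ one coordinate at a time. If $u_j\in[\eps,1-\eps]$, Lemma \ref{osc}(b) bounds the $j$th increment by $\sigma_j(u)\{n|\delta_{n,j}(u)|\log n\}^{1/2}+o(b_n)$. Otherwise (\ref{edge}) and Lemma \ref{osc}(a) bound it by $(c\eps^{1/4}+o(1))b_n$. Use (\ref{lil}) and let $\eps\downarrow0$. Under (S) alone, we obtain
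\begin{equation}\label{upper}
D_n(K)\le\{\Lambda(C)+o(1)\}b_n+\sup_u|T_n(u)|.
\end{equation}
When $\alpha(C)>1/2$, the last term is $o(b_n)$ by (\ref{exp}).

Conversely, take $w\in(0,1)^d$ and $x\in E(w)$. By Fact 2, almost surely $\delta_n(w)/h_n\to x$ along a subsequence. Along it, (\ref{freeze}) gives $p_n(u)=u+s+o(h_n)$ on $V_n$, so the right side of (\ref{err}) is $H_{1,n}(u)+o(b_n)$. Lemma \ref{large} gives $\limsup D_n(K)/b_n\ge\kappa(1-2\eta)^{1/2}$. A countable family of choices of $(w,x,\eta)$ brings this bound up to $\Lambda(C)$.

\medskip\noindent{\it Part (ii).} Suppose that the upper limit in the statement is almost surely at most a constant $\theta>0$. Take $\sqrt{20}\,x$ interior to $E(w)$. For $n=2^k$, with $k$ large, and $u\in V_n$, put
\[
F_k(u):=\frac{J_n(u)}{b_n},\qquad\zeta_k(u):=\frac{\Delta\Gamma(u,5n)-\Delta\Gamma(u,4n)}{b_n},\qquad S_k:=\max_{u\in V_n}|\zeta_k(u)|.
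\]
Our assumption implies that, almost surely,
\begin{equation}\label{close}
\limsup_k\max_{V_n}|F_k-\zeta_k|\le a:=2(4^{1/4}+5^{1/4})\theta.
\end{equation}
Call a nonrandom sequence $u^k\in V_{2^k}$ a \emph{selection}. The fields $F_k$ have three properties:
\begin{enumerate}
\item[(A)] $\limsup_k\max_{V_n}|F_k|\ge3\kappa(1-2\eta)^{1/2}$ almost surely;
\item[(B)] $\max_{V_n}|F_k|\le\kappa+o_{\PP}(1)$;
\item[(C)] for every selection, $F_k(u^k)\to0$ almost surely.
\end{enumerate}
Recall that $m_n=o(b_n)$. Property (A) follows from (\ref{J3}) and Lemma \ref{large}. For (B), note that $\delta_t(w)/h_n\to0$ in probability for $t=4n,5n$. By (\ref{J}), (\ref{freeze}) and Lemma \ref{osc}(a), we then have $J_n(u)=\Delta L(u,5n)-\Delta L(u,4n)+o_{\PP}(b_n)$ uniformly, and (\ref{up}) applies.

For (C), by (\ref{lil}), all the points appearing in (\ref{J}) at $u=u^k$ are eventually within $ch_n$ of $u^k$, with $c$ nonrandom. Hence
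\[
|J_n(u^k)|\le2\sum_j\sup\{|\zeta|:\zeta\in\mathcal Z(j,I_{jk},5n)\}+o(b_n),
\]
for nonrandom intervals $I_{jk}$ of length $O(h_n)$. By (\ref{slab}) and Fact 1(a) with $y=2(\log k)^{1/2}$, each supremum is almost surely $O((nh_n\log k)^{1/2})=o(b_n)$.

We now show that a Gaussian family cannot be close to fields with these three properties. Let $\zeta_k^0=\zeta_k-\E\zeta_k$. For every selection, (C) and (\ref{close}) give $\limsup|\zeta_k(u^k)|\le a$. The family $\E\zeta_k-\zeta_k^0$ has the same law as $\zeta_k$. Subtracting, we get
\begin{equation}\label{sel}
\limsup_k|\zeta_k^0(u^k)|\le a\quad\text{almost surely, for every selection.}
\end{equation}

First, (\ref{sel}) forces the variances along every selection to tend to zero. So $\max_u\Var\zeta_k(u)\to0$, and Fact 1(c) gives $\E|S_k-\E S_k|\to0$. With (B) and (\ref{close}), this yields
\begin{equation}\label{mean}
\limsup_k\E S_k\le\kappa+a.
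\end{equation}

Second, let
\[
\epsilon_l:=\sup_{l'\ge l}\ \sup_{\text{selections}}\ \E\max_{l\le k\le l'}|\zeta_k^0(u^k)|.
\]
This sequence is nonincreasing, and we claim that its limit is at most $a$. Otherwise there are $a'>a$ and infinitely many disjoint finite ranges of $k$, each with a selection for which the expected maximum exceeds $a'$. Join these into one selection. By (\ref{sel}) and Fact 1(a), $\sup_k|\zeta_k^0(u^k)|$ is integrable. Dominated convergence then gives $\lim_l\E\sup_{k\ge l}|\zeta_k^0(u^k)|\le a$, a contradiction.

Represent the finitely many variables $\zeta_k^0(u)$, $l\le k\le l'$, as $v_{k,u}\cdot g$, with $g$ a standard Gaussian vector. Each $S_k$ is a maximum of finitely many affine functions of $g$. At almost every $g$, its gradient is $\pm v_{k,u^k(g)}$ for some $u^k(g)\in V_{2^k}$. Apply Fact 1(c) to the map $(S_l,\dots,S_{l'})$, integrating first in $g'$:
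\[
\E\max_{l\le k\le l'}|S_k-\E S_k|\le\frac\pi2\,\E\max_{l\le k\le l'}|v_{k,u^k(g)}\cdot g'|\le\frac\pi2\,\epsilon_l.
\]
Let $l'\to\infty$ and then $l\to\infty$. We find $\E\limsup_k|S_k-\E S_k|\le\pi a/2$. Together with (A), (\ref{close}) and (\ref{mean}), this gives
\[
3\kappa(1-2\eta)^{1/2}-a\le\E\limsup_kS_k\le\kappa+a+\frac\pi2a.
\]
Let $\eta\downarrow0$, and take the supremum over $w$ and $x$. The supremum of $\kappa$ is $20^{-1/4}\Lambda(C)$, so
\[
\Lambda(C)\le(2+\pi/2)(80^{1/4}+100^{1/4})\,\theta<22\,\theta.
\]
Thus $\theta=\Lambda(C)/22$ is impossible. \hfill$\Box$

\subsection*{Proof of Theorem \ref{T2}.}
Part (i) follows from (\ref{upper}) and (\ref{exp}). In (ii) and (iii), let $\widetilde K$ be the Kiefer process of the given coupling.

\medskip\noindent{\it Part (ii).} Put $h=n^{-1/2}$ and $r_n=n^{(1-\alpha)/2}$, so that $b_n=o(r_n)$. Choose $\pi_0>0$ with $\PP(D_n(\widetilde K)\le Ar_n)\ge4\pi_0$ for all large $n$. By (\ref{exp}), written as in (\ref{exp2}), almost surely and uniformly in $u$,
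\[
X_n(u)=K(u,n)+n\{C(u+\delta_n(u))-C(u)\}+O(b_n).
\]
This holds on all of $\R^d$: no term changes when $u$ is projected onto the cube, because $\delta_{n,j}(u)=0$ if $u_j\notin(0,1)$. By Lemma \ref{osc}(a), for all large $n$ there is therefore an event of probability at least $1-\pi_0$ on which, whenever $|v-u|\le dh$,
\begin{gather*}
|X_n(v)-X_n(u)|\le n\big|C(v+\delta_n(u))-C(u+\delta_n(u))-C(v)+C(u)\big|+r_n,\\
|\widetilde K^*(v,n)-\widetilde K^*(u,n)|\ge\big|\{\nabla C(v)-\nabla C(u)\}\cdot\widetilde\KK(u,n)\big|-r_n.
\end{gather*}

Fix $0<\eps\le1$, $u\in[0,1]^d$ and $v=u+\Sigma(u)^{1/2}z$ with $|z|\le\eps h$. Put
\[
\varsigma:=\big|\Sigma(u)^{1/2}\{\nabla C(v)-\nabla C(u)\}\big|.
\]
The scalar product in the second inequality is centered normal with standard deviation $\sqrt n\,\varsigma$. So its absolute value is at least $\pi_0\sqrt n\,\varsigma$ with probability at least $1-\pi_0$.

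Let $\lambda=(d/\pi_0)^{1/2}\ge1$. By Markov's inequality, $\delta_n(u)\in\lambda hE(u)$ with probability at least $1-\pi_0$. By (\ref{ftc}), the second difference of $C$ in the first inequality equals
\[
\int_0^1z\cdot\Sigma(u)^{1/2}\big\{\nabla C(u+\delta_n(u)+t(v-u))-\nabla C(u+t(v-u))\big\}\,dt.
\]
When $\delta_n(u)\in\lambda hE(u)$, this is at most $2\eps h\,\omega(2\lambda h)$ in absolute value.

These three events and $\{D_n(\widetilde K)\le Ar_n\}$ have a common point. Hence
\[
\pi_0\sqrt n\,\varsigma\le2n\eps h\,\omega(2\lambda h)+(2A+2)r_n.
\]
Taking the supremum over $u$ and $z$, we get
\[
\omega(\eps h)\le c\,\eps\,\omega(2\lambda h)+ch^\alpha\qquad(h=n^{-1/2},\ n\ge n_0),
\]
where $c$ and $n_0$ do not depend on $\eps$.

We conclude by an iteration of Campanato type, familiar from elliptic regularity theory. For small $r$, choose $n$ with $r/(4\lambda)\le h\le r/(2\lambda)$, and take $\eps=4\lambda\theta$. With a new $c$, independent of $\theta$,
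\[
\omega(\theta r)\le c\,\theta\,\omega(r)+cr^\alpha\qquad\big(0<r\le r_0,\ 0<\theta\le1/(4\lambda)\big).
\]
Fix $\theta$ so small that $c\theta\le\theta^\alpha/2$. Then $f(r)=\omega(r)/r^\alpha$ satisfies $f(\theta r)\le f(r)/2+c\theta^{-\alpha}$. Since $f$ is bounded on $[\theta r_0,r_0]$, it is bounded on $(0,r_0]$.

\medskip\noindent{\it Part (iii).} Let $\Xi:=\limsup D_n(\widetilde K)/b_n$. There is nothing to prove if $\Xi=\infty$ almost surely. Otherwise (ii) applies to every $\alpha<1/2$. Thus $\alpha(C)\ge1/2$, and Lemma \ref{twotimes} is available.

Take $\sqrt{20}\,x$ interior to $E(w)$, and put $g(u):=\nabla C(u+s)-\nabla C(u)$. We have
\[
\widetilde K^*(u,t)=\widetilde L_w(u,t)-\{\nabla C(u)-\nabla C(w)\}\cdot\widetilde\KK(u,t).
\]
Now $\Delta\widetilde\KK=O(b_n)$, and $g=O(h_n^\alpha)$ on $V_n$ for every $\alpha<1/2$. So (\ref{freeze}) and (\ref{small}) give, uniformly for $u\in V_n$ and $t=4n,5n$,
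\[
\Delta\widetilde K^*(u,t)=\Delta\widetilde L_w(u,t)-g(u)\cdot\widetilde\KK(w,t)+o(b_n).
\]
Combine this with (\ref{J3}), and with (\ref{up}) applied to $\widetilde K$. Along the subsequence of Lemma \ref{twotimes},
\begin{multline*}
2\{D_{4n}(\widetilde K)+D_{5n}(\widetilde K)\}\ge\max_{V_n}\big|J_n-\Delta\widetilde K^*(\cdot,5n)+\Delta\widetilde K^*(\cdot,4n)\big|\\
\ge\max_{V_n}\big|H_{3,n}+m_n+g\cdot\{\widetilde\KK(w,5n)-\widetilde\KK(w,4n)\}\big|-(\kappa+o(1))b_n.
\end{multline*}
The function added to $H_{3,n}$ is random, and it may depend on $H_{3,n}$. However, $\Psi$ is Lipschitz and $g$ is bounded. After rounding, the added function is therefore eventually within $O(1)$ of one of the nonrandom functions
\[
5n\Psi(\cdot,k_1/n)-4n\Psi(\cdot,k_2/n)+g\cdot k_3,\qquad k_1,k_2,k_3\in\mathbb Z^d\cap[-n,n]^d.
\]
There are at most $(2n+1)^{3d}$ of these, so Lemma \ref{large} applies. Almost surely,
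\[
2(4^{1/4}+5^{1/4})\,\Xi\ge\{3(1-2\eta)^{1/2}-1\}\kappa.
\]
A countable family of choices of $(w,x,\eta)$ gives $\Xi\ge\Lambda(C)/(80^{1/4}+100^{1/4})\ge\Lambda(C)/7$.

Finally, (i) gives the inequality $\le$ in (\ref{exponent}). Conversely, suppose that some coupling has error $O(n^\gamma)$ almost surely. Then $\gamma>1/4$ by (iii). If also $\gamma<1/2$, then $\alpha(C)\ge1-2\gamma$ by (ii). This proves (\ref{exponent}). \hfill$\Box$

\subsection*{Proof of Corollary \ref{C1}.}
Write $x=x(u,v)$. Since $k$ has mean zero, (\ref{ftc}) and (\ref{weighted}) give
\[
n\{\widehat C_n(u)-C_n(u)\}=\int\{X_n(u+x)-X_n(u)\}k(v)\,dv+O(na_n^2).
\]
We have $T_n=o(b_n)$ and $|p_n(u+x)-p_n(u)|=o(h_n)$. So (\ref{exp}) yields
\[
X_n(u+x)-X_n(u)=-\{\nabla C(u+x)-\nabla C(u)\}\cdot\KK(p_n(u),n)+o(b_n).
\]
The process $K_j$ vanishes at $0$ and $1$. Applying Lemma \ref{osc}(a) first at $u_j$ and then at $p_{n,j}(u)$, we get $|K_j(p_{n,j}(u),n)|\le c(1+\sqrt n\,\tau_j)\log n$. By (\ref{weighted}), the scalar product is thus $O((1+\sqrt n\,a_n)\log n)=o(b_n)$. \hfill$\Box$

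\subsection*{Proof of Corollary \ref{C2}.}
By (\ref{ftc}), (\ref{lil}), (\ref{edge}) and uniform continuity, $\sup_u|T_n(u)|=o(nh_n)$. So $D_n(K)=o(nh_n)$ by (\ref{upper}), and the first statement follows from Fact 2. By Lemma \ref{coupling}, $n$ times the supremum in the second statement equals $D_n(K)+O(n^{1/8})$. Theorem \ref{T1}(i), which was proved for this $K$, completes the proof. \hfill$\Box$

\end{document}
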